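\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Information bounds for pair contrasts]{INFORMATION BOUNDS FOR PAIR CONTRASTS IN LINEAR STOCHASTIC EVOLUTION EQUATIONS: A THRESHOLD AT $H=4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift parameter of a diagonalizable linear stochastic evolution equation with additive fractional noise is estimated from $N$ Fourier coordinates of the stationary solution, observed continuously in a fixed time window. The Hurst index $H>3/4$ and the noise intensities are known, and the eigenvalues tend to infinity. In this range the weighted minimum-contrast estimator of K\v r\'i\v z is slower than the maximum likelihood estimator. We determine how much of the loss can be recovered by pair statistics, that is, by quadratic functionals of the occupation measures of the coordinates. If $3/4<H<4/5$, no pair statistic improves the speed, even if its kernels depend on $N$ and on the true parameter. If $4/5\le H<1$, we construct a pair statistic that gives an asymptotically normal estimator with the speed of maximum likelihood, and we prove that its explicit asymptotic variance is the smallest in the class. We also show that for every $H>3/4$ the speed of the weighted minimum-contrast estimator is minimax among all functions of the sample second moments.
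\end{abstract}

\maketitle

\section{Introduction}

This paper belongs to the spectral approach to inference for linear stochastic evolution equations driven by a fractional Brownian motion (fBm). The data are $N$ Fourier coordinates of the solution. They are independent fractional Ornstein--Uhlenbeck (fOU) processes with drifts $\alpha\theta_k$, where the eigenvalues $\theta_k\to\infty$ are known and $\alpha$ is to be estimated. The time window $[0,T]$ is fixed and $N\to\infty$. Put
\[
\Theta_N=\sum_{k=1}^N\theta_k,\qquad \tTheta_N=\sum_{k=1}^N\theta_k^{4-4H}.
\]
For continuous-time observations, the following estimators are the natural points of reference.
\begin{itemize}
\item The maximum likelihood estimator (MLE) was studied in \cite{HR} for Wiener noise and in \cite{CLP} for $H\ge1/2$. Its speed is $\Theta_N^{-1/2}$.
\item The minimum-contrast estimator (MCE), see \cite{KM}, was made consistent in space by K\v r\'i\v z \cite{K}. His weighted MCE has speed $\Theta_N^{-1/2}$ for $H<3/4$, but only $\tTheta_N^{-1/2}$ for $H>3/4$.
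\item The least squares estimator of \cite{KS} shows the same slowdown for eigenvalues of power growth.
\end{itemize}

The weighted MCE is obtained by minimizing the variance over linear combinations of the sample second moments $\int_0^Tz_k(t)^2dt$ of the coordinates $z_k$. It uses only the time that each coordinate spends at each level (its occupation measure), and ignores the order in which the levels are visited. We ask whether a better contrast of this kind can remove the slowdown.

The classical theory of long memory suggests that it cannot. The Rosenblatt limit behind the slowdown (see \cite{HNZ} for the fOU process) is typical of statistics of Hermite rank two \cite{DT}. It persists for $U$-statistics, and robust scale estimators based on pairwise distances have the same limit as the sample standard deviation \cite{LBMTR}. These results, however, concern a fixed kernel or a fixed family of kernels, and discrete samples.

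In this paper the optimization of \cite{K} is carried out over all \emph{pair statistics}
\[
\sum_{k,l\le N}\int_0^T\!\!\int_0^TK_{kl}\bigl(z_k(s),z_l(t)\bigr)\,ds\,dt .
\]
Let $G_N(\alpha)$ be the largest information about $\alpha$, in the sense of Godambe \cite{G}, that such a statistic of the stationary solution can carry (Definition \ref{def:pair}). Our main result, Theorem \ref{thm:main}, states that
\[
G_N(\alpha)\asymp\tTheta_N\quad\text{if }\tfrac34<H<\tfrac45,
\qquad
G_N(\alpha)\sim e_H\,\frac{T\,\Theta_N}{2\alpha}\quad\text{if }\tfrac45\le H<1,
\]
where
\begin{equation}\label{eq:eH}
e_H=\frac{4(1-H)^2\cos(2\pi H)}{(5-4H)\sin^2(\pi H)} .
\end{equation}
Thus the speed of the weighted MCE is the best in the class for $3/4<H<4/5$. For stronger memory, including the critical value $H=4/5$, the speed of the MLE is available again, and Theorem \ref{thm:est} gives an estimator that attains the optimal constant. Such an improvement cannot come from the sample second moments: for every $H>3/4$, no measurable function of them is faster than the weighted MCE (Theorem \ref{thm:energy}).

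The construction recovers a renormalized quadratic variation of each coordinate from the high frequencies of its occupation measure. The closest earlier work is that of Jaramillo and Nualart \cite{JN}, which builds on \cite{HN}. For an fBm in dimension at least two and $H>3/4$, they showed that the smoothed self-intersection local time is dominated by its second chaos, which converges to a sum of Rosenblatt variables. We use the same mechanism in dimension one, with a different kernel. That passing to increments removes the effect of long memory is also a familiar idea \cite{IL}.

The lower bound rests on a different argument. Two distant pieces of a trajectory can be made to look like two adjacent pieces by a Gaussian change of measure, whose cost we compute. This controls the sensitivity of a pair statistic by its variance, uniformly in the kernel. We know of no earlier bound of this type.

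The main limitation is the scope of the lower bound: whether functionals of the occupation measures of higher order can improve the speed for $3/4<H<4/5$ is left open. Moreover, the new estimator needs very fine resolution in the level variable. It marks the limit of the method and is not offered as a numerical procedure.

Section \ref{sec:setting} fixes the model and the class of statistics. Section \ref{sec:stat} contains the lower bounds and the construction. Section \ref{sec:nonstat} extends the estimator to non-stationary solutions, and Section \ref{sec:comp} compares it with earlier ones. Two longer proofs are given in the Appendix.

\section{Initial setting}\label{sec:setting}

We work with the equation
\begin{equation}\label{eq:SEE}
dX(t)=\alpha AX(t)\,dt+\Phi\,dB^H(t),\qquad X(0)=X_0,
\end{equation}
in a separable Hilbert space, where $\alpha>0$ and $B^H$ is a two-sided cylindrical fBm. The operators have a common orthonormal eigenbasis, with eigenvalues $-\theta_k<0$ for $A$ and $\sigma_k>0$ for $\Phi$. Throughout the paper,
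\[
\tfrac34<H<1,\qquad \theta_k\to\infty,
\]
and $H$, $\theta_k$, $\sigma_k$ are known.

Conditions under which the coordinates sum to a solution in an interpolation space are given in \cite[Theorem 2.1]{K}. Only the coordinates are needed here. We divide the $k$-th one by $\sigma_k$. The coordinates of the stationary solution then become independent stationary solutions of
\[
dz_k(t)=-\alpha\theta_kz_k(t)\,dt+d\beta_k^H(t),
\]
where the $\beta_k^H$ are independent standard fBms. The occupation measure $\mu_k$ is the image of Lebesgue measure on $[0,T]$ under $z_k$.

\begin{Definition}\label{def:pair}
Call a kernel $K:\R^2\to\R$ smooth if it is $C^\infty$ and it and each of its derivatives grow at most polynomially. Let $\mathcal P_N$ be the set of \emph{pair statistics}
\[
Y=\sum_{k,l=1}^N\iint K_{kl}(x,y)\,\mu_k(dx)\,\mu_l(dy)
\]
with smooth kernels $K_{kl}$. The information of this class is
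\[
G_N(\alpha)=\sup\Bigl\{\frac{(\partial_\alpha\E_\alpha Y)^2}{\var_\alpha Y}:\ Y\in\mathcal P_N,\ \var_\alpha Y>0\Bigr\}.
\]
\end{Definition}

The ratio $\var_\alpha Y/(\partial_\alpha\E_\alpha Y)^2$ is the delta-method variance of the estimator that solves $\E_{\hat\alpha}Y=Y$. The supremum is taken separately for each $N$ and $\alpha$, so the kernels may depend on both and may be arbitrarily concentrated. Corollary \ref{cor:risk} turns bounds on $G_N$ into bounds on the mean square error, also for non-smooth kernels.

\begin{Example}\label{ex:wMCE}
The weighted MCE is $(Y_N^*)^{-1/(2H)}$, where
\[
Y_N^*=\frac{1}{H\Gamma(2H)\,T\,\tTheta_N}\sum_{k=1}^N\theta_k^{4-2H}\int_0^Tz_k(t)^2dt\ \in\mathcal P_N .
\]
Here $\E_\alpha Y_N^*=\alpha^{-2H}$ and $\var_\alpha Y_N^*\asymp1/\tTheta_N$, see \cite[Theorem 3.2]{K}. Hence $G_N(\alpha)\ge c\,\tTheta_N$, and by self-similarity $c$ can be chosen locally uniformly in $\alpha$.
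\end{Example}

\section{Estimation in stationary case}\label{sec:stat}

\subsection{Preliminaries}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on the kernels. Our Fourier convention is $h(t)=\int e^{i\omega t}\hat h(\omega)\,d\omega$.

Let $z^\lambda$ be the stationary solution of $dz=-\lambda z\,dt+d\beta^H$. The index is omitted when $\lambda=1$. The process $z^\lambda$ has the law of $\lambda^{-H}z(\lambda\,\cdot)$, and its covariance function $r_\lambda$ has spectral density (see \cite{CKM})
\[
f_\lambda(\omega)=\hat r_\lambda(\omega)=\frac{r_0\sin(\pi H)}{\pi}\,\frac{|\omega|^{1-2H}}{\lambda^2+\omega^2},
\qquad r_0:=r(0)=H\Gamma(2H).
\]
Put $\gamma(t)=H(2H-1)|t|^{2H-2}$. Then $r=\frac12e^{-|\cdot|}*\gamma$, so that $r>0$, $|r'|\le r$, and $r(t)\sim\gamma(t)$ at infinity. Moreover,
\begin{equation}\label{eq:ode}
\gamma_\lambda:=-r_\lambda''=\gamma-\lambda^2r_\lambda .
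\end{equation}
This function is locally square integrable because $H>3/4$. It follows that $r_0-r(t)\asymp\min(1,|t|^{2H})$ and
\begin{equation}\label{eq:rbounds}
\begin{aligned}
|(r_0-r)^{(j)}(t)|&\le C|t|^{2H-j} &&(0<|t|\le2,\ 0\le j\le2),\\
|r^{(j)}(t)|&\le C|t|^{2H-2} &&(|t|\ge1,\ 0\le j\le4).
\end{aligned}
\end{equation}
The beta integral $\int_\R|\omega|^{6-4H}(1+\omega^2)^{-2}d\omega=\pi(\frac52-2H)/\cos(2\pi H)$ gives
\begin{equation}\label{eq:beta}
\frac{(2-2H)^2r_0^2}{4\pi\int\omega^4f(\omega)^2d\omega}=\frac{e_H}{2}.
\end{equation}

Let $\HH$ be the reproducing kernel (Cameron--Martin) space of $z$, with norm $\|h\|_\HH^2=\int|\hat h|^2/f$. For a finite signed measure $\nu$,
\begin{equation}\label{eq:dual}
\Bigl(\int h\,d\nu\Bigr)^2\le\|h\|_\HH^2\,\var\int z\,d\nu .
\end{equation}
Since $1/f$ is a multiple of $|\omega|^{2H-1}+|\omega|^{2H+1}$, we have, for every $\ell>0$,
\begin{equation}\label{eq:sob}
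\|h\|_\HH^2\le C\,(\ell^{1-2H}+\ell^{-1-2H})\,\bigl(\|h\|_2^2+\ell^4\|h''\|_2^2\bigr).
\end{equation}
Both inequalities also hold for $z^\lambda$, with $C$ locally uniform in $\lambda$. In the same way, for functions of two variables,
\begin{equation}\label{eq:sob2}
\|B\|_{\HH\otimes\HH}^2\le C\sum_{i,j\in\{0,2\}}\|\partial_s^i\partial_t^jB\|_2^2 .
\end{equation}

Finally, we use the fourth moment theorem \cite{NP}: variables of unit variance in a fixed Wiener chaos converge in distribution to $\mathcal N(0,1)$ if their fourth cumulants $\kappa_4$ tend to zero.

\subsection{Estimators based on sample second moments}
We first show that nonlinear processing of the statistics $\mathcal E_k=\int_0^Tz_k(t)^2dt$ does not improve the speed.

\begin{Theorem}\label{thm:energy}
Let $3/4<H<1$ and $\alpha_0>0$. There is $c>0$ such that, with $\varepsilon_N=c\,\tTheta_N^{-1/2}$, every Borel function $\hat\alpha$ of $(\mathcal E_1,\dots,\mathcal E_N)$ satisfies
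\[
\max_{\alpha\in\{\alpha_0,\ \alpha_0+2\varepsilon_N\}}\mathbb P_\alpha\bigl(|\hat\alpha-\alpha|\ge\varepsilon_N\bigr)\ge\tfrac14,\qquad N=1,2,\dots
\]
\end{Theorem}

\begin{proof}
Let $\alpha\in[\alpha_0,2\alpha_0]$, fix $k$, and put $L=\alpha\theta_kT$. These numbers are bounded away from zero. In law, $\mathcal E_k=\sum_jp_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal variables and $p_1\ge p_2\ge\dots$ are the eigenvalues of the covariance operator of $z_k$ on $L^2(0,T)$. Since $|\partial_\alpha\ln f_{\alpha\theta_k}|\le2/\alpha_0$, the min-max principle shows that each $\ln p_j$ is Lipschitz in $\alpha$ with this constant. So $|\dot p_j|\le Cp_j$ for almost every $\alpha$, where the dot denotes $\partial_\alpha$.

Take nine disjointly supported translates in $[0,L]$ of a fixed smooth bump rescaled to width $L/9$. On their span, \eqref{eq:sob} with $\ell=L$ gives $\|h\|_\HH^2\le CL^{1-2H}\|h\|_2^2$. Then \eqref{eq:dual} gives $\var\int hz\,dt\ge cL^{2H-1}\|h\|_2^2$. The covariance operator of $z$ on $[0,L]$ has trace $r_0L$. By self-similarity and the min-max principle,
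\[
p_9^{-1}\sum_jp_j\le CL^{2-2H}.
\]

Write $|\zeta|^2=\sum_{j\le9}\zeta_j^2$, $U=\sum_{j\le9}p_j\zeta_j^2$ and $D=\sum_{j\le9}\zeta_j\partial_{\zeta_j}$. Then $D\mathcal E_k=DU=2U$ and $D\dot{\mathcal E}_k=2\dot U$. For $\Psi\in C_b^1(\R)$, Gaussian integration by parts in $\zeta_1,\dots,\zeta_9$ yields
\[
\E\bigl[\Psi'(\mathcal E_k)\dot{\mathcal E}_k\bigr]=\E\bigl[\Psi(\mathcal E_k)W_k\bigr],\qquad
W_k=(|\zeta|^2-9)\frac{\dot{\mathcal E}_k}{2U}-\frac{\dot U-\dot{\mathcal E}_k}{U}.
\]
In particular $\E W_k=0$. We have $|W_k|\le Cp_9^{-1}(1+|\zeta|^{-2})\mathcal E_k$ and $\E|\zeta|^{-8}<\infty$. Hence $\E W_k^2\le CL^{4-4H}$.

The $W_k$ are independent. So for $\Psi\in C_b^1(\R^N)$ and almost every $\alpha$,
\[
\bigl|\partial_\alpha\E_\alpha\Psi(\mathcal E_1,\dots,\mathcal E_N)\bigr|=\Bigl|\E\Bigl[\Psi\sum_{k\le N}W_k\Bigr]\Bigr|\le C\,\tTheta_N^{1/2}\sup|\Psi| .
\]
For small $c$, the laws of $(\mathcal E_1,\dots,\mathcal E_N)$ at $\alpha_0$ and at $\alpha_0+2\varepsilon_N$ are therefore within $1/2$ in total variation. The two probabilities in the statement then add up to at least $1/2$.
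\end{proof}

\subsection{A pair statistic with the speed of the MLE}
For a continuous path $x$ and $0<u<T$, put
\[
V_u(x)=\frac1{u^2}\int_0^{T-u}\Bigl(\bigl(x(s+u)-x(s)\bigr)^2-u^{2H}\Bigr)ds .
\]
For an fBm, $V_u$ converges to a Rosenblatt variable as $u\to0$ (see e.g.\ \cite{JN}). For the fOU process, the mean of the limit carries the drift.

\begin{Proposition}\label{prop:V}
As $u\to0$, $V_u(z^\lambda)$ converges in $L^2(\Omega)$, locally uniformly in $\lambda>0$. The limit $V=V(z^\lambda)$ is a constant plus an element of the second chaos, and
\[
\E V=-Tr_0\lambda^{2-2H},\qquad
\var V\sim\frac{2T}{e_H}(2-2H)^2r_0^2\,\lambda^{3-4H}\quad(\lambda\to\infty).
\]
Moreover, $\kappa_4(V)\le C\lambda^{2-4H}\var V$ with $C$ independent of $\lambda$.
\end{Proposition}

\begin{proof}
By \eqref{eq:ode}, the variance of an increment of length $u$ is
\begin{equation}\label{eq:v}
v(u)=u^{2H}-2\int_0^u(u-s)\lambda^2r_\lambda(s)\,ds .
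\end{equation}
Hence $\E V_u\to-Tr_0\lambda^{2-2H}$, and the derivatives in $\lambda$ converge as well. Next,
\[
\cov(V_u,V_{u'})=2\int_0^{T-u}\!\!\int_0^{T-u'}\Bigl(\int_0^1\!\!\int_0^1\gamma_\lambda(s-s'+uy-u'y')\,dy\,dy'\Bigr)^2ds'\,ds .
\]
This is bounded. By continuity of translations in $L^2$, it tends to $2\int_0^T\!\int_0^T\gamma_\lambda(s-s')^2ds\,ds'$ as $u,u'\to0$, locally uniformly in $\lambda$. This proves the convergence. The asymptotics of the variance follow from $\gamma_\lambda(t)=\lambda^{2-2H}\gamma_1(\lambda t)$, the identity $\|\gamma_1\|_2^2=2\pi\int\omega^4f^2$, and \eqref{eq:beta}.

The process $s\mapsto(z^\lambda(s+u)-z^\lambda(s))/u$ has spectral density at most $\omega^2f_\lambda(\omega)\le C\lambda^{1-2H}$. So $V_u-\E V_u=\sum_jp_j(\zeta_j^2-1)$ with $0\le p_j\le C\lambda^{1-2H}$, and
\[
\kappa_4(V_u)=48\sum_jp_j^4\le C\lambda^{2-4H}\var V_u .
\]
The bound passes to the limit because the $L^2$ and $L^4$ norms are equivalent on the second chaos.
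\end{proof}

The definition of $V$ uses the time order. For $H\ge4/5$ it can nevertheless be read from the occupation measure. Define
\[
\Pi(\xi;x)=\Bigl|\int_0^Te^{i\xi x(t)}dt\Bigr|^2,\qquad
\Pi_0(\xi)=2\int_0^T(T-u)e^{-\xi^2u^{2H}/2}du,
\]
and, for $M\ge2$,
\[
Q_M(x)=\frac1{a_H\ln M}\int_1^M\xi^{3/H-3}\bigl(\Pi_0(\xi)-\Pi(\xi;x)\bigr)d\xi,\qquad
a_H=\int_0^\infty y^2e^{-y^{2H}/2}dy .
\]
Since $\Pi(\xi;x)=\iint\cos\bigl(\xi(x(s)-x(t))\bigr)ds\,dt$, this is a pair statistic with a smooth kernel.

\begin{Proposition}\label{prop:Q}
Let $4/5\le H<1$. As $M\to\infty$, $Q_M(z^\lambda)\to V(z^\lambda)$ in $L^2(\Omega)$, locally uniformly in $\lambda>0$. In addition, $\partial_\lambda\E Q_M(z^\lambda)\to\partial_\lambda\E V(z^\lambda)$.
\end{Proposition}

The proof is in the Appendix. The proposition allows us to choose deterministic cutoffs $M_k$, not depending on $\alpha$, with
\begin{equation}\label{eq:cutoff}
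\sup_{1/k\le\alpha\le k}\theta_k^{2H-1}\bigl\|Q_{M_k}(z_k)-V(z_k)\bigr\|_{L^2(\mathbb P_\alpha)}\le2^{-k}.
\end{equation}
Weighting the coordinates by the principle of \cite{K} leads to
\begin{equation}\label{eq:est}
Y_N=-\frac1{Tr_0\Theta_N}\sum_{k=1}^N\theta_k^{2H-1}Q_{M_k}(z_k)\in\mathcal P_N,\qquad
\hat\alpha_N=\max(Y_N,0)^{\frac1{2-2H}} .
\end{equation}

\begin{Theorem}\label{thm:est}
Let $4/5\le H<1$. The estimator \eqref{eq:est} is \textbf{strongly consistent} and \textbf{asymptotically normal}:
\[
\sqrt{\Theta_N}\,(\hat\alpha_N-\alpha)\longrightarrow\mathcal N\Bigl(0,\frac{2\alpha}{e_HT}\Bigr)\quad\text{in distribution as }N\to\infty .
\]
Moreover, locally uniformly in $\alpha$,
\begin{equation}\label{eq:mse}
\Theta_N\,\E_\alpha\bigl(Y_N-\alpha^{2-2H}\bigr)^2\longrightarrow\frac{2(2-2H)^2\alpha^{3-4H}}{e_HT}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $\bar Y_N$ be defined as $Y_N$, with $V$ in place of $Q_{M_k}$. By \eqref{eq:cutoff}, $\sup_N\Theta_N|Y_N-\bar Y_N|$ has a finite $L^2$ norm, locally bounded in $\alpha$. So it suffices to treat $\bar Y_N$.

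Proposition \ref{prop:V} gives $\E\bar Y_N=\alpha^{2-2H}$ and, since $\theta_k\to\infty$, the limit \eqref{eq:mse}. The summands $\theta_k^{2H-1}V(z_k)$ are independent, and their variances and fourth cumulants are at most $C\theta_k$. As in \cite{K}, we have $\sum_k\theta_k/\Theta_k^2\le2/\theta_1$, so Kolmogorov's strong law gives $\bar Y_N\to\alpha^{2-2H}$ almost surely. The fourth cumulant of the standardized $\bar Y_N$ is $O(1/\Theta_N)$. The fourth moment theorem and the delta method finish the proof.
\end{proof}

\begin{Remark}
Heuristically, the threshold arises as follows. The drift changes $\E\Pi(\xi)$ by a relative amount of order $\xi^{2-2/H}$, and each unit interval of frequencies acts as one new observation. The total signal is then $\int_1^\infty\xi^{4-4/H}d\xi$, which is infinite exactly when $H\ge4/5$.
\end{Remark}

\subsection{The information bound}
Consider one canonical process on a long interval. For a symmetric smooth kernel $K$, put
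\begin{equation}\label{eq:F}
F=F(z)=\int_0^L\!\!\int_0^LK\bigl(z(s),z(t)\bigr)\,ds\,dt .
\end{equation}
For $0\le y<r_0$, let $(U,U')$ be a centred Gaussian pair with variances $r_0$ and covariance $y$, and define
\[
g(y)=\E\,\partial_1\partial_2K(U,U').
\]
Differentiating the Gaussian density gives $g^{(j)}(y)=\E\,\partial_1^{j+1}\partial_2^{j+1}K(U,U')$. The following estimate, proved in the Appendix, is the core of the lower bound.

\begin{Proposition}\label{prop:key}
Let $3/4<H<1$. There are constants $L_0$ and $C_j$, not depending on $K$, such that for $L\ge L_0$, $j\ge0$ and $0\le y<r_0$,
\[
|g^{(j)}(y)|\le C_j\,L^{-(1+H)/2}\,(r_0-y)^{-j-\frac54-\frac1{2H}}\,\sqrt{\var F}.
\]
\end{Proposition}

\begin{Theorem}\label{thm:main}
As $N\to\infty$, the following hold locally uniformly in $\alpha>0$.
\begin{enumerate}
\item[(i)] If $3/4<H<4/5$, then $G_N(\alpha)\asymp\tTheta_N$.
\item[(ii)] If $4/5\le H<1$, then $G_N(\alpha)\sim e_HT\Theta_N/(2\alpha)$.
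\end{enumerate}
\end{Theorem}

\begin{proof}
In (i), $G_N$ is bounded from below in Example \ref{ex:wMCE}. In (ii), fix $N$ and let the cutoffs in $Y_N$ tend to infinity. Proposition \ref{prop:Q} gives $G_N(\alpha)\ge(\partial_\alpha\alpha^{2-2H})^2/\var_\alpha\bar Y_N$, which has the stated asymptotics. It remains to bound $G_N$ from above.

\emph{Step 1: reduction to one coordinate.}
Let $J(L)$ be the smallest constant such that
\[
\bigl(\partial_\lambda\E F(z^\lambda)|_{\lambda=1}\bigr)^2\le J(L)\var F(z)
\]
for all $F$ of the form \eqref{eq:F}. Fix $\alpha$ and $Y\in\mathcal P_N$. The projection $F_k=\E_\alpha[Y\mid z_k]$ is a pair statistic of $z_k$ alone, and its kernel can be taken symmetric. By independence,
\[
\sum_k\var_\alpha F_k\le\var_\alpha Y,\qquad
\partial_\alpha\E_\alpha Y=\sum_k\partial_{\alpha'}\E_{\alpha'}F_k\big|_{\alpha'=\alpha}.
\]
Under $\mathbb P_{\alpha'}$, the process $(\alpha\theta_k)^Hz_k(\cdot/(\alpha\theta_k))$ has the law of $z^{\alpha'/\alpha}$. The Cauchy--Schwarz inequality therefore gives
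\begin{equation}\label{eq:red}
(\partial_\alpha\E_\alpha Y)^2\le\alpha^{-2}\sum_{k=1}^NJ(\alpha\theta_kT)\ \var_\alpha Y .
\end{equation}
Since $\theta_k\to\infty$, it suffices to prove that $J$ is bounded on bounded sets and that, as $L\to\infty$,
\begin{equation}\label{eq:J}
J(L)=O(L^{4-4H})\ \text{ in case (i)},\qquad
\limsup J(L)/L\le e_H/2\ \text{ in case (ii)}.
\end{equation}
From now on $\var F\le1$.

\emph{Step 2: perturbations of the covariance.}
For an even continuous function $b$, put
\[
\Lambda(b)=\int_0^L\!\!\int_0^L\E\bigl[b(0)\,\partial_1^2K+b(s-t)\,\partial_1\partial_2K\bigr]\bigl(z(s),z(t)\bigr)\,ds\,dt .
\]
Differentiating the Gaussian density gives $\partial_\lambda\E F(z^\lambda)|_{\lambda=1}=\Lambda(\dot r)$, where $\dot r=\partial_\lambda r_\lambda|_{\lambda=1}$. The function $\dot r$ is bounded and even, and $\dot r(0)=-2Hr_0$. By \eqref{eq:ode},
\begin{equation}\label{eq:rdot}
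\dot r''=\dot r+2r,\qquad \dot r''(0)=(2-2H)r_0 .
\end{equation}

Suppose that a symmetric $B\in\HH\otimes\HH$ equals $b(s-t)$ on $[0,L]^2$. Two Gaussian integrations by parts give $\Lambda(b)=\frac12\E[F\,I_2(B)]$, where $I_2$ is the double Wiener integral. Hence
\begin{equation}\label{eq:CR}
\Lambda(b)^2\le\tfrac12\|B\|_{\HH\otimes\HH}^2 .
\end{equation}
By \eqref{eq:rdot}, $\dot r$ has four derivatives in $L^2_{\rm loc}$. So, by \eqref{eq:sob2}, $\dot r(s-t)$ times a smooth cutoff lies in $\HH\otimes\HH$. This shows that $J$ is bounded on bounded sets.

Now let $b$ be a Schwartz function and $B(s,t)=b(s-t)\psi(\frac{s+t}{2L})$, where $\psi\in C_c^\infty$ equals one on $[0,1]$. Then
\[
\|B\|_{\HH\otimes\HH}^2=L\iint\frac{\hat b(\omega)^2\,|\hat\psi(\eta)|^2}{f(\omega+\frac{\eta}{2L})\,f(\omega-\frac{\eta}{2L})}\,d\omega\,d\eta .
\]
The function $1/f$ is continuous with polynomial growth, and $\int|\hat\psi|^2$ can be made arbitrarily close to $1/(2\pi)$. So for fixed $b$, uniformly in $F$,
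\begin{equation}\label{eq:high}
\Lambda(b)^2\le L\Bigl(\frac1{4\pi}\int(\hat b/f)^2\,d\omega+o(1)\Bigr).
\end{equation}
Take instead $b=\varphi(\cdot/L)$ with a fixed even $\varphi\in C_c^\infty$. Since $1/f(\omega/L)\le CL^{1-2H}(1+|\omega|^3)$ for $L\ge1$, the same formula gives
\begin{equation}\label{eq:low}
|\Lambda(\varphi(\cdot/L))|\le C_\varphi L^{2-2H}.
\end{equation}
Choosing $\varphi=1$ on $[-1,1]$ shows that $|\Lambda(1)|\le CL^{2-2H}$.

\emph{Step 3: decomposition of $\dot r$.}
In case (i), put $b=0$ and $p=2$. In case (ii), put $p=3$, fix $\varepsilon>0$, and choose a real even $\hat b\in C_c^\infty(\R\setminus\{0\})$ with
\begin{equation}\label{eq:b}
b''(0)=\dot r''(0),\qquad\frac1{4\pi}\int(\hat b/f)^2d\omega\le\frac{e_H}2+\varepsilon .
\end{equation}
This is possible by \eqref{eq:beta} and \eqref{eq:rdot}: let $\hat b/f$ approximate the appropriate multiple of $\omega^2f$ in $L^2$. In both cases the function $q_0=\dot r-b-(\dot r(0)-b(0))$ satisfies
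\begin{equation}\label{eq:q0}
|q_0(u)|\le C\min(1,|u|^p),\qquad\text{and}\qquad p>\tfrac{5H}2 .
\end{equation}
The last inequality is the only place where $H<4/5$ is used in case (i).

Let $n$ be the smallest integer with $n(2-2H)\ge1$. The functions $(1-x)\gamma(x)^j$, $0\le j<n$, are linearly independent on $(\frac12,1)$. So there are even smooth functions $\varphi_0,\dots,\varphi_{n-1}$, supported in $\{\frac12<|x|<1\}$, with $\int(1-|x|)\varphi_i(x)\gamma(x)^jdx=\delta_{ij}$. We look for
\[
q=q_0-\sum_{i<n}x_i\varphi_i(\cdot/L)
\]
such that
\begin{equation}\label{eq:orth}
\int_{-L}^L(L-|u|)\,q(u)\,r(u)^j\,du=0,\qquad0\le j<n .
\end{equation}
Divide the $j$-th equation by $L^{2-j(2-2H)}$. The matrix of the resulting linear system tends to the identity, because $r\sim\gamma$. Its right-hand side is bounded, because $q_0$ is bounded and $j(2-2H)<1$. Hence for large $L$ there is a solution with $x_i=O(1)$. Then $q$ also satisfies \eqref{eq:q0}, and \eqref{eq:low} gives
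\begin{equation}\label{eq:split}
\Lambda(\dot r)=\Lambda(b)+\Lambda(q)+O(L^{2-2H}).
\end{equation}

\emph{Step 4: the remainder.}
Since $q(0)=0$, relation \eqref{eq:orth} yields
\[
\Lambda(q)=\int_{-L}^L(L-|u|)\,q(u)\Bigl[g(r(u))-\sum_{j<n}\frac{g^{(j)}(0)}{j!}r(u)^j\Bigr]du .
\]
We bound the bracket by Proposition \ref{prop:key}. For $|u|\le1$, it is at most $CL^{-(1+H)/2}|u|^{-1-5H/2}$ in absolute value. For $|u|>1$, $r(u)$ stays away from $r_0$, and Taylor's formula gives the bound $CL^{-(1+H)/2}r(u)^n\le CL^{-(1+H)/2}|u|^{-1}$. By \eqref{eq:q0},
\[
|\Lambda(q)|\le CL^{(1-H)/2}\Bigl(\int_0^1u^{p-1-5H/2}du+\ln L\Bigr)=O(L^{2-2H}).
\]
In case (i), \eqref{eq:split} now gives \eqref{eq:J}. In case (ii), use \eqref{eq:high}, \eqref{eq:b} and $L^{2-2H}=o(\sqrt L)$, and then let $\varepsilon\to0$.
\end{proof}

\begin{Corollary}\label{cor:risk}
Let $\mathcal A\subset(0,\infty)$ be a compact interval of positive length, and let $\tau\in C^1(\mathcal A)$ be non-constant. Put
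\[
\mathcal R_N=\inf_Y\ \sup_{\alpha\in\mathcal A}\E_\alpha\bigl(Y-\tau(\alpha)\bigr)^2,
\]
where $Y$ ranges over pair statistics of $z_1,\dots,z_N$ with Borel kernels of polynomial growth.
\begin{enumerate}
\item[(i)] If $3/4<H<4/5$, then $\liminf\tTheta_N\mathcal R_N>0$. For $\tau(\alpha)=\alpha^{-2H}$, this order is attained by $Y_N^*$.
\item[(ii)] If $4/5\le H<1$, then $\liminf\Theta_N\mathcal R_N\ge\max_{\mathcal A}2\alpha\tau'(\alpha)^2/(e_HT)$. For $\tau(\alpha)=\alpha^{2-2H}$, this constant is attained by $Y_N$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For $Y\in\mathcal P_N$ and $\alpha_1<\alpha_2$ in $\mathcal A$,
\[
|\E_{\alpha_2}Y-\E_{\alpha_1}Y|\le\int_{\alpha_1}^{\alpha_2}\sqrt{G_N(\alpha)\var_\alpha Y}\,d\alpha .
\]
(Where the variance vanishes, so does the derivative, by \eqref{eq:red}.) This extends to Borel kernels by mollification and dominated convergence, since $(z_k(s),z_l(t))$ has a density for $s\ne t$. Hence
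\[
|\tau(\alpha_2)-\tau(\alpha_1)|\le\sqrt{\mathcal R_N}\Bigl(2+\int_{\alpha_1}^{\alpha_2}\sqrt{G_N(\alpha)}\,d\alpha\Bigr).
\]
Let $N\to\infty$ and then shrink $[\alpha_1,\alpha_2]$ to a point. Attainment follows from Example \ref{ex:wMCE} and \eqref{eq:mse}.
\end{proof}

\begin{Remark}\label{rem:onepoint}
For statistics $\sum_k\int_0^TK_k(z_k(t))\,dt$ with smooth $K_k$ we have $g=0$, so $\Lambda(\dot r)=\dot r(0)\Lambda(1)$. By \eqref{eq:low}, their information is $O(\tTheta_N)$ for every $H>3/4$. Two is thus the lowest order of a contrast at which the speed can improve.
\end{Remark}

\section{Estimation in non-stationary case}\label{sec:nonstat}

Let $x_k$ be the coordinates of the solution of \eqref{eq:SEE} started at $X_0$, again divided by $\sigma_k$. Following \cite{K}, we discard an initial period of length $\delta\in(0,T)$. The estimator \eqref{eq:est} is computed from the paths on $[\delta,T]$, with $T-\delta$ in place of $T$.

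\begin{Theorem}\label{thm:nonstat}
Let $4/5\le H<1$. Assume that $X_0$ is independent of $B^H$, that $\theta_k/\ln k\to\infty$, and that $\sup_k\E x_k(0)^2<\infty$. Then $\hat\alpha_N\to\alpha$ almost surely, and
\[
\sqrt{\Theta_N}\,(\hat\alpha_N-\alpha)\longrightarrow\mathcal N\Bigl(0,\frac{2\alpha}{e_H(T-\delta)}\Bigr)\quad\text{in distribution}.
\]
\end{Theorem}

\begin{proof}
Put $\lambda_k=\alpha\theta_k$ and $h_k(t)=e^{-\lambda_kt}\psi(t)$, where $\psi\in C_c^\infty(\delta/2,\infty)$ equals one on $[\delta,T]$. On $[\delta,T]$,
\[
x_k=z_k+\bigl(x_k(0)-z_k(0)\bigr)h_k .
\]
Since $h_k(0)=0$, the function $h_k$ lies in the Cameron--Martin space of $z_k$ conditioned on $z_k(0)$. Its squared norm is
\[
\int|\hat h_k|^2/f_{\lambda_k}\le C(1+\lambda_k^6)e^{-\lambda_k\delta}.
\]
By the assumptions, the squared norms of the shifts have a finite sum almost surely. Condition on $X_0$ and all $z_k(0)$, and apply the Cameron--Martin theorem. It follows that the law of $(x_k)_{k\ge1}$ on $[\delta,T]$ has a density with respect to the stationary law. Strong consistency now follows from Theorem \ref{thm:est}.

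Approximate this density in $L^1$ by its conditional expectation given the first $n$ coordinates. Under the approximating law, the remaining coordinates have their stationary law, while the first $n$ do not affect the limit distribution. So the normal limit of Theorem \ref{thm:est} holds under each approximating law, and hence under the true one.
\end{proof}

\begin{Example}
For the stochastic heat equation on a smooth bounded domain in $\R^d$, with Dirichlet boundary condition and noise white in space, $\theta_k\asymp k^{2/d}$. In the stationary case, the best speed of a pair statistic is
\[
G_N(\alpha)^{-1/2}\asymp
\begin{cases}
N^{-\frac12-\frac{4(1-H)}d}&\text{for }\frac34<H<\frac45,\\[4pt]
N^{-\frac12-\frac1d}&\text{for }\frac45\le H<1 .
\end{cases}
\]
For $d=1$, the exponent decreases from $3/2$ to $13/10$ as $H$ runs through $(3/4,4/5)$, and it jumps back to $3/2$ at $H=4/5$. By Theorem \ref{thm:nonstat}, the second speed is also attained from any deterministic initial condition in $L^2$.
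\end{Example}

\section{Comparison to other estimators}\label{sec:comp}

\subsection{Weighted minimum-contrast estimator}
For every $H>3/4$, the speed found in \cite{K} is optimal among functions of the sample second moments (Theorem \ref{thm:energy}) and among one-point contrasts (Remark \ref{rem:onepoint}). In this range it is optimal among pair statistics if and only if $H<4/5$.

For $H\ge4/5$, the variance of the estimator \eqref{eq:est} is smaller by a factor of order $\Theta_N/\tTheta_N\to\infty$. Its asymptotic normality in the stationary case needs only $\theta_k\to\infty$, whereas \cite{K} assumes power growth of the eigenvalues when $H>3/4$. The weighted MCE remains far simpler to compute.

\subsection{Maximum likelihood estimator}
For $H\ge4/5$, the estimator \eqref{eq:est} has the speed of the MLE of \cite{CLP}, although it does not see the time order of any coordinate. Whittle's expression for the information in a full path of $z$ on $[0,L]$ is
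\[
\frac L{4\pi}\int\bigl(\partial_\lambda\ln f_\lambda|_{\lambda=1}\bigr)^2d\omega=\frac L2 ,
\]
which corresponds to $T\Theta_N/(2\alpha)$ for $N$ coordinates. So $e_H$ is the fraction of this information that pair statistics retain. It is about $0.08$ at $H=0.8$ and $0.24$ at $H=0.9$, and it tends to $4/\pi^2$ as $H\to1$. For $3/4<H<4/5$, the retained fraction tends to zero as $N\to\infty$.

\appendix
\section{Proofs from Section \ref{sec:stat}}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
All bounds are uniform for $\lambda$ in a compact subset of $(0,\infty)$. On $(0,T]$ we have $v(u)\asymp u^{2H}$ and $|\gamma_\lambda(u)|\le Cu^{2H-2}$. By \eqref{eq:v}, $v(u)/u^{2H}\to1$ as $u\to0$. Write
\[
\Pi(\xi)=2\int_0^T\!\!\int_0^{T-u}\cos\bigl(\xi(z^\lambda(s+u)-z^\lambda(s))\bigr)\,ds\,du=\E\Pi(\xi)+\Pi_2(\xi)+\Pi_{\ge4}(\xi),
\]
where $\Pi_2$ is the component in the second chaos and $\Pi_{\ge4}$ is the rest.

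\emph{Step 1: the mean and the second chaos.}
For $U\sim\mathcal N(0,v)$, the first two terms of the Hermite expansion of $\cos\xi U$ are $e^{-\xi^2v/2}\bigl(1-\frac{\xi^2}2(U^2-v)\bigr)$. Hence
\begin{align*}
-\Pi_2(\xi)&=\xi^2\int_0^Tu^2e^{-\xi^2v(u)/2}\,(V_u-\E V_u)\,du,\\
\Pi_0(\xi)-\E\Pi(\xi)&=\xi^2\int_0^Tu^2e^{-\xi^2\tilde v/2}\,\E V_u\,du,\\
-\partial_\lambda\E\Pi(\xi)&=\xi^2\int_0^Tu^2e^{-\xi^2v(u)/2}\,\partial_\lambda\E V_u\,du .
\end{align*}
In the second line, $\tilde v=\tilde v(u,\xi)$ lies between $v(u)$ and $u^{2H}$, by the mean value theorem. Multiply by $\xi^{3/H-2}$ and substitute $u=y\xi^{-1/H}$. By Proposition \ref{prop:V} and dominated convergence, the three expressions tend, as $\xi\to\infty$, to $a_H(V-\E V)$ in $L^2$, to $a_H\E V$, and to $a_H\partial_\lambda\E V$. Averaging over $[1,M]$ against $d\xi/(\xi\ln M)$ preserves these limits. It remains to show that, with $\kappa=3/H-3>0$,
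\begin{equation}\label{eq:goal}
\Sigma_M:=\var\int_1^M\xi^\kappa\,\Pi_{\ge4}(\xi)\,d\xi\le C\ln M .
\end{equation}

\emph{Step 2: integration over frequencies.}
Let $\rho$ be the correlation of the increments over $[s,t]$ and $[s',t']$, where $t=s+u$ and $t'=s'+u'$. Put $w(x)=\cosh x-1-x^2/2\ge0$. The components of order at least four of the two corresponding cosines, at frequencies $\xi$ and $\xi'$, have covariance
\[
e^{-(x^2+y^2)/2}\,w(\rho xy),\qquad x=\xi\sqrt{v(u)},\quad y=\xi'\sqrt{v(u')} .
\]
We claim that
\[
\int_0^{CM}\!\!\int_0^{CM}(xy)^\kappa e^{-(x^2+y^2)/2}w(\rho xy)\,dx\,dy\le C\rho^4(1-\rho^2+M^{-2})^{-\kappa-1/2}.
\]
For $|\rho|\le1/2$, use $w(\rho xy)\le(2\rho)^4w(xy/2)$. For $|\rho|>1/2$, the integrand is at most $(xy)^\kappa e^{-(x-y)^2/4-(1-|\rho|)x^2/2}$. The integral is then at most $C\int_0^{CM}(1+x)^{2\kappa}e^{-(1-|\rho|)x^2/2}dx$, which proves the claim. Since $H(\kappa+1)=3-2H$, symmetry gives
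\begin{equation}\label{eq:Sigma}
\Sigma_M\le C\int_{u'\le u}(uu')^{2H-3}\rho^4(1-\rho^2+M^{-2})^{-\kappa-1/2}\,ds\,du\,ds'\,du' .
\end{equation}

\emph{Step 3: bounds on the correlation.}
Let $u'\le u$ and $\Delta=|s-s'|+|t-t'|$. Then
\begin{equation}\label{eq:rho}
|\rho|\le C(uu')^{1-H}(u+|s-s'|)^{2H-2},\qquad 1-\rho^2\ge c\min(1,\Delta/u)^{2H}.
\end{equation}
Indeed, the covariance of the increments is $\int_s^t\int_{s'}^{t'}\gamma_\lambda(x-y)\,dy\,dx$. Its modulus is always at most $Cu'u^{2H-1}$, and it is at most $Cuu'|s-s'|^{2H-2}$ if $|s-s'|>2u$. This gives the first bound.

The second bound is a form of local nondeterminism \cite{B}. Put $\ell=\min(u,\Delta)/2$. If both $s$ and $t$ were at distance less than $\ell$ from $\{s',t'\}$, then $|s-s'|<\ell$ and $|t-t'|<\ell$, contradicting $2\ell\le\Delta$. So one of $s,t$ is at distance at least $\ell$ from the other three points. Let $h$ be a smooth bump of height one and radius $\ell$ centred at this point. By \eqref{eq:sob}, its squared Cameron--Martin norm is at most $C\ell^{-2H}$. Then \eqref{eq:dual} gives
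\[
(1-\rho^2)v(u)=\min_{a\in\R}\var\bigl(z^\lambda(t)-z^\lambda(s)-a(z^\lambda(t')-z^\lambda(s'))\bigr)\ge c\,\ell^{2H}.
\]

\emph{Step 4: integration over time.}
On $\{\Delta\ge u/2\}$, \eqref{eq:rho} bounds the integrand in \eqref{eq:Sigma} by $C(uu')^{1-2H}(u+|s-s'|)^{8H-8}$. This region contributes at most
\[
C\int_0^T\!\!\int_0^Tu^{3-4H}(u+x)^{8H-8}\,du\,dx .
\]
The integral is finite, because $3-4H>-1$ and the integrand is homogeneous of degree $4H-5>-2$.

On $\{\Delta<u/2\}$ we have $u'>u/2$. Integrating first over $(s',t')$, we bound the contribution of this region by
\[
C\int_0^Tu^{4H-4}\,du\int_0^1y\,(y^{2H}+M^{-2})^{-\kappa-1/2}\,dy .
\]
The first integral is finite. Since $2H(\kappa+\frac12)=6-5H$, the second is bounded if $H>4/5$ and is $O(\ln M)$ if $H=4/5$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Put $\delta=r_0-y$ and $p=j+1$. A block length $\ell\le1$ with $\ell^{2H}\asymp\delta$ will be fixed in Step 2.

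\emph{Step 1: independent local components.}
For integers $0\le a<\lfloor L/\ell\rfloor$, let
\[
I_a=[a\ell,(a+1)\ell],\qquad\chi_a(t)=\ell^H\chi(t/\ell-a),
\]
where $\chi\in C_c^\infty(0,1)$ is non-negative and not identically zero. By \eqref{eq:sob}, we can fix $\chi$ so small that $\|\sum x_a\chi_a\|_\HH^2\le\frac12\sum x_a^2$ for all real $x_a$ and all $\ell\le1$. Taking $x_a=\int\chi_a\,d\nu$ in \eqref{eq:dual} gives
\[
\sum_a\Bigl(\int\chi_a\,d\nu\Bigr)^2\le\frac12\var\int z\,d\nu .
\]
So $r(s-t)-\sum_a\chi_a(s)\chi_a(t)$ is the covariance of a continuous centred Gaussian process $m$, and it dominates $\frac12r(s-t)$ in the positive definite order. We may thus write
\[
z=m+\sum_a\zeta_a\chi_a,
\]
with standard normal variables $\zeta_a$ independent of each other and of $m$.

For $a<a'$, define
\begin{align*}
W_{aa'}&=\E\bigl[\partial_{\zeta_a}^p\partial_{\zeta_{a'}}^pF\,\big|\,m\bigr]\\
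&=2\int_{I_a}\int_{I_{a'}}\chi_a(s)^p\chi_{a'}(t)^p\,\E\bigl[\partial_1^p\partial_2^pK(z(s),z(t))\,\big|\,m\bigr]\,dt\,ds .
\end{align*}
This is a function of $m|_{I_a}$ and $m|_{I_{a'}}$ only. It equals $\E[F\,\mathrm{He}_p(\zeta_a)\mathrm{He}_p(\zeta_{a'})\mid m]$, where $\mathrm{He}_p$ is the monic Hermite polynomial. These products of Hermite polynomials are centred and orthogonal, with norm $p!$. Bessel's inequality, applied conditionally on $m$, gives
\begin{equation}\label{eq:bessel}
\sum_{a<a'}\E W_{aa'}^2\le(p!)^2\var F .
\end{equation}
We keep only the pairs with $(a'-a)\ell\ge L/2$. For large $L$ there are at least $c(L/\ell)^2$ of them. Fix such a pair.

\emph{Step 2: two cross-covariances.}
Let $\HH_a$ be the reproducing kernel space of $m|_{I_a}$. By the domination in Step 1, the restriction map $\HH\to\HH_a$ has norm at most $\sqrt2$. All bumps vanish at $a\ell$, so the reproducing kernel of $\HH_a$ at this point is $k_a=r(\cdot-a\ell)$, and $\|k_a\|^2=r_0$.

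Put $h_a=r_0-k_a$. Let $\psi\in C_c^\infty(-1,2)$ equal one on $[0,1]$. Apply \eqref{eq:sob} and \eqref{eq:rbounds} to $h_a(t)\psi(t/\ell-a)$. Since $H>3/4$, we obtain
\[
\|h_a\|_{\HH_a}^2\le C\ell^{-1-2H}\bigl(\ell^{4H+1}+\ell^4\ell^{4H-3}\bigr)\le C_*\ell^{2H},
\]
where we may take $C_*\ge r_0$. Define $\ell\le1$ by $C_*\ell^{2H}=\delta/2$. Since $h_a(a\ell)=0$, the functions $h_a$ and $k_a$ are orthogonal. So the constant function $\mathbf 1=(k_a+h_a)/r_0$ satisfies $\|\mathbf 1\|_{\HH_a}^2\le(r_0+\delta/2)/r_0^2$.

Consider two elements of $\HH_a\otimes\HH_{a'}$:
\[
R(s,t)=r(t-s),\qquad S(s,t)=y .
\]
The first is the true cross-covariance of $m$ between the two blocks. For the second,
\begin{equation}\label{eq:S}
\|S\|\le\Bigl(1-\frac\delta{r_0}\Bigr)\Bigl(1+\frac\delta{2r_0}\Bigr)\le1-\frac\delta{2r_0}.
\end{equation}
Applying \eqref{eq:sob2} and \eqref{eq:rbounds} to $r(t-s)\psi(s-a\ell)\psi(t-a'\ell)$ gives $\|R\|\le CL^{2H-2}$. Furthermore,
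\[
\langle S,R\rangle=\frac y{r_0^2}\bigl\langle(k_a+h_a)\otimes(k_{a'}+h_{a'}),R\bigr\rangle
\ge\frac y{r_0^2}\Bigl(r\bigl((a'-a)\ell\bigr)-C\sqrt\delta\,\|R\|\Bigr).
\]
Since $r\sim\gamma$, there is $\delta_0>0$ such that $\langle S,R\rangle\ge cL^{2H-2}$ whenever $\delta\le\delta_0$. We conclude that for $L\ge L_0$, with $L_0$ independent of $y$,
\begin{equation}\label{eq:2RS}
1-\|S-2R\|^2\ge cL^{2H-2}.
\end{equation}
For $\delta\le\delta_0$, this follows from $\|S-2R\|^2\le1-4\langle S,R\rangle+4\|R\|^2$. For $\delta>\delta_0$, it follows from \eqref{eq:S} and the triangle inequality.

\emph{Step 3: change of measure.}
Let $\mathbb P$ be the law of $(m|_{I_a},m|_{I_{a'}})$. Let $\mathbb Q$ be the centred Gaussian law with the same marginals on the two blocks and with cross-covariance $S$. It exists because $\|S\|<1$.

Expand the two blocks in orthonormal bases of $\HH_a$ and $\HH_{a'}$. The coefficients within each block are independent standard normal variables. Their cross-covariance matrix is the coefficient matrix of $R$ under $\mathbb P$ and of $S$ under $\mathbb Q$, and the norms above are the Hilbert--Schmidt norms of these matrices. For finitely many coefficients, with the matrices truncated accordingly, a Gaussian integral gives
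\[
\E_{\mathbb P}\Bigl(\frac{d\mathbb Q}{d\mathbb P}\Bigr)^2=\frac{\det(I-RR^\top)}{\sqrt{\det(I-SS^\top)\,\det\bigl(I-(2R-S)(2R-S)^\top\bigr)}} .
\]
A matrix $D$ of Hilbert--Schmidt norm less than one satisfies $1-\|D\|^2\le\det(I-DD^\top)\le1$, and truncation does not increase this norm. By \eqref{eq:S}, \eqref{eq:2RS} and martingale convergence, $\mathbb Q\ll\mathbb P$ and
\begin{equation}\label{eq:chi}
\E_{\mathbb P}\Bigl(\frac{d\mathbb Q}{d\mathbb P}\Bigr)^2\le C\,\delta^{-1/2}L^{1-H}.
\end{equation}

\emph{Step 4: conclusion.}
Let the two blocks of $m$ have law $\mathbb Q$, and keep $\zeta_a,\zeta_{a'}$ independent of them. Then for all $s\in I_a$ and $t\in I_{a'}$, the variables $m(s)+\zeta_a\chi_a(s)$ and $m(t)+\zeta_{a'}\chi_{a'}(t)$ have variances $r_0$ and covariance $y$. Therefore
\[
\E_{\mathbb Q}W_{aa'}=2\,\ell^{2+2pH}\Bigl(\int\chi^p\Bigr)^2g^{(j)}(y).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:chi},
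\[
\E_{\mathbb P}W_{aa'}^2\ge c\,\ell^{4+4pH}\,\delta^{1/2}L^{H-1}\,g^{(j)}(y)^2 .
\]
Sum over the retained pairs in \eqref{eq:bessel} and use $\ell^{2H}\asymp\delta$. This gives
\[
\var F\ge c\,L^{1+H}\,\delta^{2p+\frac12+\frac1H}\,g^{(j)}(y)^2,
\]
with $c$ depending only on $H$ and $j$, which is the assertion.
\end{proof}

\end{document}
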